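# How Many Cases Does Memory-Based Reasoning Need to Match a Probabilistic Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many stored cases a memory-based learner needs in order to classify as well as the best probabilistic network of a given structure. The data have a fixed number $d$ of symbolic features with $N$ values each, where $N\to\infty$, and their density with respect to the uniform distribution is bounded. A network combines arbitrary lookup tables of bounded precision, possibly through boundedly many hidden states.

We prove that every structure has a threshold exponent. Above it, a polynomial-time learner that reads a constant number of stored labels per query comes within any fixed $\varepsilon$ of the best network. Below it, there are concepts on which a network has a constant advantage over guessing, while learners that read $N^\delta$ labels, and polynomials of degree $N^\delta$ in the labels, have a vanishing one, for some $\delta>0$.

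For networks with a table on every pair of $d\ge3$ features the exponent is exactly $(3d+1)/4$, although $O(N^2)$ cases suffice for an unrestricted learner. For tables on all sets of $r$ features it exceeds $d(1-2^{-r})$ by an amount between $0$ and $(r-1)2^{-r}\le 1/4$. The pairwise result rests on a sharp extension of Euler's inequality for triangulated surfaces to any number of features.

## 1 INTRODUCTION

Many prediction problems are posed over symbols with no known geometry, such as residues, words or product codes. A probabilistic network describes such data by tables, each indexed by a few features. Memory-based reasoning (MBR) keeps the training cases and consults some of them when a query arrives. Rachlin, Kasif, Salzberg and Aha (1994) asked whether the second approach is as effective as the first. They showed that their MBR system, PEBLS, is perfect whenever the simple Bayesian classifier is, once all $N^d$ possible examples have been seen. They left convergence rates for future work.

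Two things are missing from such a comparison. The networks of interest contain interactions between features, and the number of cases available is far below $N^d$. We therefore ask for the smallest $\alpha$ such that $N^\alpha$ cases let a memory-based learner match *every* network of a given structure.

When each table involves a single feature, the relevant exponent is $d/2$, which is familiar from tensor completion and planted constraint satisfaction. The algorithms behind it compare symbols, or embed them in a space of low dimension. That is not enough once tables involve two features, since an arbitrary $N\times N$ table need not contain any two similar symbols. We obtain the following results, with $d$ fixed and $N$ large.

- Every structure has a sharp threshold exponent. Above it, MBR matches the best bounded-precision network on any distribution of bounded density, whether or not a network generated the data (Theorem 1).
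- For tables on $r$ features, the exponent is $d(1-2^{-r})$ plus at most $1/4$ (Theorem 2).
- For pairwise tables and $d\geq 3$, the exponent is exactly $(3d+1)/4$ (Theorem 3).

Table 1. Sample exponents for networks with a table on every set of $r<d$ features.

| Order | Sufficient without restrictions | Threshold for MBR and low-degree predictors |
|---|---|---|
| $1$ | $1$ | $d/2$ |
| $2$ | $2$ | $(3d+1)/4$ |
| $r$ | $r$ | between $d-d/2^r$ and $d-(d-r+1)/2^r$ |

The lower bounds are unconditional, but they concern learners that read few labels and polynomials of low degree. They do not cover all polynomial-time algorithms. The upper bounds use a new memory-based learner and make no claim about PEBLS itself.

Section 2 describes the model and earlier work. Section 3 introduces the configurations of cases that our learner retrieves. Section 4 proves the three theorems.

## 2 DESCRIPTIONS AND RELATED WORK

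A *point* is an element $x\in[N]^d$, with $d\ge2$. Symbols of different features are regarded as different. A *cell* of $x$ is its restriction $x_S$ to a set $S$ of features. A *case* is a point with a label in $\{\pm1\}$. The learner receives $n=\lceil N^\alpha\rceil$ independent cases, and is tested on an independent query from the same distribution. Write

$$\rho(x)=N^d\,P(X=x),\qquad f(x)=E[Y\mid X=x].$$

The distribution is *$\kappa$-spread* if $\rho\le\kappa$ everywhere. The features may be dependent. We write $\langle u,w\rangle$ for the uniform average of $uw$ over $[N]^d$. All parameters other than $N$ are fixed.

A *structure* $\mathcal H$ is a nonempty family of nonempty proper subsets of $[d]$. A *$b$-bit $\mathcal H$-network* is a classifier

$$c(x)=\Psi\big((T_S(x_S))_{S\in\mathcal H}\big),\qquad T_S:[N]^S\to\{\pm1\}^b,$$

where the tables $T_S$ and the combining function $\Psi$ are arbitrary. Consider a Bayesian network or Markov random field with boundedly many hidden variables of bounded range. Its decision rule has this form if the features in each factor lie in a member of $\mathcal H$ and the entries have bounded bit length.

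The structure of *order $r$*, written $\mathcal H_r$, consists of all sets of $r$ features. The simple Bayesian classifier has order 1. There are $2^{O(N^r)}$ networks of order $r$ with $b$ bits, so minimizing the training error comes within $\varepsilon$ of the best one with $O(N^r)$ cases.

A *parity* is a product $\prod_{S\in\mathcal H}T_S(x_S)$ of one-bit tables. A chain of two-state hidden variables can compute it.

A learner *consults $q$ cases* if it reads at most $q$ stored labels per query. It may inspect the query and all stored points, compute without limit, and choose the labels adaptively. More generally, a real-valued predictor has *degree $q$* if, for each fixed query and list of stored points, it is a polynomial of degree at most $q$ in the labels. The output of a learner that consults $q$ cases, averaged over its coins, has degree $q$. Low degree is a standard model of efficient estimation (Schramm & Wein, 2022).

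The closest earlier results attach hidden information to single symbols. Barak and Moitra (2016) identified the exponent $d/2$ for low-rank tensor completion. Feldman, Perkins and Vempala (2015) attained it for planted constraints, and Basu, Hsieh, Lin and Manohar (2025) extended the tradeoff to subexponential time. Borgs, Chayes, Lee and Shah (2017) and Shah and Yu (2019) reached it for matrices and three-way tensors by following chains of overlapping cases. Our argument for order 1 uses such chains, and we do not claim the value $d/2$ as new. Balasubramanian (2021) discusses models with hidden variables on larger sets, but restricts estimation to variables on single symbols. We know of no published threshold for arbitrary functions of pairwise or higher-order tables.

Inference from four cases in analogical proportion was studied by Miclet, Bayoudh and Delhay (2008). For Boolean features it is exact precisely on affine concepts (Couceiro, Hug, Prade, & Richard, 2017). Our analogies are larger configurations of the same kind.

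Several of our tools are borrowed.

- Counting rooted configurations follows Spencer (1990).
- The use of dual functions follows Gowers (2010). The boosting step follows Trevisan, Tulsiani and Vadhan (2009) and Kalai and Kanade (2009).
- Deriving independence of labels from the absence of small even covers is standard (Mossel, Shpilka, & Trevisan, 2006).
- Passing to the common link of two symbols goes back to Brown, Erdős and Sós (1973); see also Newman and Pavelka (2024).

Lemma 4 is related to lower bound theorems for balanced complexes (Goff, Klee, & Novik, 2011; Oba, 2023). Those concern sets in which every cell of size $d-1$ is covered evenly, whereas we assume this only for pairs. Its rank count is in the spirit of Lovitz and Petrov (2023).

## 3 REASONING FROM ANALOGIES

An *analogy* $G$ is a finite subset of $\mathbb N^d$ with a distinguished point, the *root*. The other points are *witnesses*. A symbol is *free* if it does not occur in the root. For a set $J$ of witnesses, let $\varphi(J)$ be the number of free symbols in $J$. We call $G$ *$\beta$-sparse* if

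$$\varphi(J)\ge\beta|J|\quad\text{for every set }J\text{ of witnesses}. \tag{1}$$

For example, the root $(a,b)$ with witnesses $(a,b'),(a',b),(a',b')$ is $2/3$-sparse. Condition (1) says that the witnesses can be found for a typical query when a fraction of the grid well above $N^{-\beta}$ is stored.

For $h:[N]^d\to[-1,1]$, put

$$\Lambda(G,h)=E\prod_{x\in G}h(\pi x),$$

where $\pi$ gives each symbol an independent uniform value in $[N]$.

Let $G^+$ consist of $G$ and a copy of $G$ on new symbols, with the root of the copy counted as a witness. Then $\Lambda(G^+,h)=\Lambda(G,h)^2$. If $G$ is $\beta$-sparse and $\beta\le d$, so is $G^+$, because the extra root brings $d$ symbols of its own.

### 3.1 BLIND SPOTS

Consider random signs $Y(x)$ and $T_S(x_S)$, for $x\in\mathbb N^d$ and $S\in\mathcal H$. Suppose their joint law is unchanged when the symbols of each feature are permuted. We call this array a *$\beta$-blind spot* if

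$$E\Big[Y(x)\prod_{S\in\mathcal H}T_S(x_S)\Big]>0,\qquad E\prod_{x\in G}Y(x)=0\ \text{ for every $\beta$-sparse }G .$$

A parity is then correlated with the concept $Y$, but no sparse analogy detects this.

A $\beta$-blind spot remains one for every larger $\beta$. A parity of independent fair tables is a $d$-blind spot, since the root of a $d$-sparse analogy shares no symbol with a witness. Define

$$\beta^*=\inf\{\beta\in(0,d]:\text{a $\beta$-blind spot exists}\},\qquad \alpha(\mathcal H)=d-\beta^*.$$

**Lemma 1** *Suppose there is no $\beta$-blind spot. For every $\varepsilon>0$ there are $\beta$-sparse analogies $G_1,\dots,G_k$ and $\gamma\in(0,1]$ with the following property. For all $N$, all $h:[N]^d\to[-1,1]$ and all parities $P$,*

$$|\langle h,P\rangle|\ge\varepsilon\quad\Longrightarrow\quad \tau(h):=\frac1k\sum_{j=1}^k\Lambda(G_j,h)^2\ge\gamma .$$

**Proof:** List the $\beta$-sparse analogies as $G_1,G_2,\dots$. If the claim fails, then for each $k$ there are $h_k$ and a parity $P_k$ with $\langle h_k,P_k\rangle\ge\varepsilon$ and $|\Lambda(G_j,h_k)|\le1/k$ for all $j\le k$.

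Let $\pi$ assign independent uniform values to all symbols in $\mathbb N$. Compose the tables of $P_k$ with $\pi$. Given $\pi$, draw independent signs $Y_k(x)$ with means $h_k(\pi x)$. The resulting array has a permutation-invariant law, and

$$E\prod_{x\in G}Y_k(x)=\Lambda(G,h_k).$$

These laws live on a compact space, and any subsequential weak limit is a $\beta$-blind spot. This is a contradiction. □

### 3.2 RETRIEVING AN ANALOGY

Suppose a batch holds, independently at each point $x$, a Poisson number of cases with mean $\mu\rho(x)/\kappa$. Assume $\mu\le1$ and $\mu N^\beta\to\infty$.

**Lemma 2** *Let $G$ be $\beta$-sparse with $e$ witnesses. Let $g:[N]^d\to[-1,1]$ be independent of the batch, and put $h=\rho(f-g)/(2\kappa)$. For each $x$ one can compute in polynomial time a random number $A(x)$, using $e$ labels and $e$ values of $g$, such that, given $g$,*

$$\langle h,EA\rangle=\Lambda(G,h)+O(1/N),\qquad EA(x)^2\le1+o(1).$$

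*The bounds are uniform in $x$, $g$ and the $\kappa$-spread distribution.*

**Proof:** Let $I$ be the number of injective assignments of values to the symbols of $G$ that send the root to $x$. A *copy* is such an assignment together with a stored case at the image of each witness. Let $Z$ be the number of copies divided by $I\mu^e$. It depends only on the stored points.

Choose a copy uniformly and put

$$A(x)=Z\prod_{(x',y')\text{ in the copy}}\frac{y'-g(x')}{2},$$

with $A(x)=0$ if there is no copy.

The sum of $(y'-g(x'))/2$ over the cases at $x'$ has mean $\mu h(x')$, and these sums are independent. Hence $EA(x)$ is the average of $\prod h(\text{witness})$ over the $I$ assignments. A random assignment fails to be injective with probability $O(1/N)$, which gives the first claim.

For the second, note that $|A(x)|\le Z$. Take two assignments, and let $J$ be the set of witnesses whose images under the first are also witness images under the second. A given $J$ arises for a fraction $O(N^{-\varphi(J)})$ of the pairs. For such a pair, the expected product of the two numbers of copies is at most $2^{|J|}\mu^{2e-|J|}$. By (1),

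$$EZ^2\le1+O\Big(\sum_{J\ne\emptyset}(\mu N^\beta)^{-|J|}\Big)=1+o(1).\qquad\square$$

## 4 ANALYSIS

We address two questions:

- Does $\alpha(\mathcal H)$ mark the point at which MBR begins to match networks?
- What is its value for networks of order $r$?

### 4.1 EVERY STRUCTURE HAS A THRESHOLD

**Theorem 1** *Let $\mathcal H$ be a structure and let $0<\alpha<d$.*

*(a) Suppose $\alpha>\alpha(\mathcal H)$. For all $b$, $\kappa$ and $\varepsilon>0$ there are a constant $q$ and a randomized polynomial-time learner that consults $q$ cases, with the following guarantee. For all large $N$ and every $\kappa$-spread distribution, its expected error exceeds that of the best $b$-bit $\mathcal H$-network by at most $\varepsilon$.*

*(b) Suppose $\alpha<\alpha(\mathcal H)$. There are $\delta,\varepsilon_0>0$ and random concepts $Y:[N]^d\to\{\pm1\}$ for which the following hold under the uniform distribution. The best parity has expected error at most $1/2-\varepsilon_0$. Every predictor of degree $N^\delta$ has mean squared error at least $1-o(1)$. Every learner that consults $N^\delta$ cases has error at least $1/2-o(1)$.*

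**Proof:** (a) Choose $\beta$ with $d-\alpha<\beta<\beta^*$. Let $c$ be a $b$-bit network. The Fourier expansion of $\Psi$ writes $c$ as a combination of parities whose coefficients have absolute sum at most $B=2^{b|\mathcal H|}$. Apply Lemma 1 with $\varepsilon/(2\kappa B)$.

For any $h:[N]^d\to[-1,1]$, either $\langle h,c\rangle\le\varepsilon/(2\kappa)$ or $\tau(h)\ge\gamma$. Since $\langle h,c\rangle\le1$, in both cases

$$\langle h,c\rangle\le\frac{\varepsilon}{2\kappa}+\frac{\tau(h)}\gamma. \tag{2}$$

Put $\eta=\gamma\varepsilon/6$ and $\ell=\lceil\eta^{-2}\rceil$. Form $\ell$ batches whose sizes are independent Poisson variables with mean $n/(2\ell)$. The sample is large enough for this with probability $1-o(1)$. Each batch satisfies the assumptions of Section 3.2, with $\mu=\kappa n/(2\ell N^d)$.

Start with $g_1=0$. In round $t$, put $c_t=\operatorname{sign}g_t$, where $\operatorname{sign}0=1$, and put $h_t=\rho(f-g_t)/(2\kappa)$. For each $x$, obtain $A_t(x)$ from Lemma 2, using $g_t$, batch $t$, and the analogy $G_j^+$ for a uniformly random $j\le k$. Set

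$$g_{t+1}(x)=\operatorname{clip}_{[-1,1]}\big(g_t(x)+\eta A_t(x)-\eta\gamma c_t(x)\big).$$

The learner outputs $c_t$ for a uniformly random $t\le\ell$. One value of $g_{t+1}$ requires boundedly many labels and boundedly many values of $g_t$. The learner therefore consults a constant number of cases and runs in polynomial time.

Let $\Phi_t=E\langle\rho,(f-g_t)^2\rangle$, so that $\Phi_1\le1$. Clipping cannot increase the distance to $f$. Lemma 2 gives, for large $N$,

$$\Phi_{t+1}\le\Phi_t-4\kappa\eta\,E\big[\tau(h_t)-\gamma\langle h_t,c_t\rangle\big]+5\eta^2+o(1).$$

Summing over $t$ and using $1/\ell\le\eta^2$,

$$\frac1\ell\sum_{t=1}^{\ell}E\big[\tau(h_t)-\gamma\langle h_t,c_t\rangle\big]\le\frac{3\eta}{2\kappa}+o(1). \tag{3}$$

Since $g_t(c-c_t)\le0$ pointwise,

$$\operatorname{err}(c_t)-\operatorname{err}(c)=\tfrac12\langle\rho f,c-c_t\rangle\le\kappa\langle h_t,c-c_t\rangle .$$

By (2) and (3), the expected excess error is at most $\varepsilon/2+3\eta/(2\gamma)+o(1)=3\varepsilon/4+o(1)$.

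(b) Choose $\beta$ with $\beta^*<\beta<d-\alpha$. Restrict a $\beta$-blind spot to $[N]^d$. Its tables give a parity whose expected error is a constant below $1/2$.

Take $0<\delta<(d-\alpha-\beta)/d$ and $q=\lfloor N^\delta\rfloor$. Regard the query as a root. Call the list of stored points *bad* if some set $J$ of $j\le q$ distinct stored points has $\varphi(J)<\beta j$. This includes the event that the query itself is stored.

There are at most $(dN+1)^{\beta j}$ choices for the free symbols of such a set. Given these, there are at most $(dq+1)^{d}$ choices for each point. Any $j$ given points are all stored with probability at most $(nN^{-d})^j$. So the probability of a bad list is at most

$$\sum_{j\ge1}\big[(dN+1)^\beta(dq+1)^d\,nN^{-d}\big]^j=o(1).$$

Fix a query $x$ and a list that is not bad. A monomial of degree at most $q$ in the labels reduces to a product of $Y$ over at most $q$ distinct stored points. With root $x$, these points form a $\beta$-sparse analogy. Hence $E[Y(x)F]=0$ for every predictor $F$ of degree $q$. It follows that $E(Y(x)-F)^2\ge1$, and that a learner consulting $q$ cases errs with probability exactly $1/2$. □

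The threshold does not depend on the precision $b$, the density bound $\kappa$ or the accuracy $\varepsilon$. The constant $q$ and the exponent of the running time may depend on all of them, and on $\alpha$. Because Lemma 1 uses compactness, we obtain no explicit bounds on these constants.

### 4.2 NETWORKS OF ORDER $r$

To rule out blind spots we use the representation theorem of Aldous and Hoover (see Kallenberg, 2005, Chapter 7). Suppose a finite-valued array on $\mathbb N^d$ has a law invariant under permutations of the symbols of each feature. Then it is distributed as

$$\big(F(\xi(x))\big)_{x\in\mathbb N^d},\qquad \xi(x)=(\xi_{x_S})_{S\subseteq[d]},$$

where $F$ is measurable and each cell, including the empty cell, carries an independent uniform variable.

Let $h$ be a measurable $\pm1$-valued function of $\xi=(\xi_S)_{S\subseteq[d]}$. Define

$$h_r=E\big[h\mid\xi_S,\ |S|\le r\big],\qquad D_Gh=E\Big[\prod_{\text{witnesses }x}h(\xi(x))\ \Big|\ \xi(\text{root})=\xi\Big].$$

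Let $\mathcal A_\beta(h)$ be the linear span of the functions $D_Gh$ over all $\beta$-sparse $G$.

Gluing two analogies at the root, with disjoint free symbols, preserves (1) and multiplies these functions. So $\mathcal A_\beta(h)$ is an algebra of bounded functions containing the constants. Consequently, a $[-1,1]$-valued function in its $L^2$ closure is a limit of members bounded by 2. To see this, compose each approximant with a polynomial that approximates clipping on its range.

**Lemma 3** *If $1\le r<d$ and $0<\beta<(d-r+1)/2^r$, then $h_r$ lies in the $L^2$ closure of $\mathcal A_\beta(h)$.*

**Proof:** We use induction on $r$, for all $d$ and $h$ at once.

*Comparing two symbols.* Fix a feature $i$ and split $\xi$ into four groups:

- $\sigma$ holds the $\xi_S$ with $i\notin S$ and $|S|\le r-1$, and $\sigma^+$ holds the others with $i\notin S$;
- $\zeta$ holds the $\xi_S$ with $i\in S$ and $|S|\le r$, and $\zeta^+$ holds the others with $i\in S$.

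Let $\bar h(\sigma,\sigma^+,\zeta)$ be the average of $h$ over $\zeta^+$. With tildes marking independent copies, define

$$K_i(\sigma;\zeta,\tilde\zeta)=E_{\sigma^+}\big[\bar h(\sigma,\sigma^+,\zeta)\,\bar h(\sigma,\sigma^+,\tilde\zeta)\big],$$

$$(M_ig)(\xi)=E_{\tilde\zeta,\tilde\zeta^+}\big[K_i(\sigma;\zeta,\tilde\zeta)\,g(\sigma,\sigma^+,\tilde\zeta,\tilde\zeta^+)\big].$$

For fixed $\sigma$, the kernel $K_i$ defines the second-moment operator of the random vector $\bar h(\sigma,\sigma^+,\cdot)\in L^2(\zeta)$. Thus $M_i$ is a positive semidefinite contraction. Let $\Pi_i$ be the orthogonal projection onto the closure of its range. For any $L\ge1$,

$$\Pi_i=\lim_{k\to\infty}\big(I-(I-M_i^L)^k\big)\quad\text{strongly}. \tag{4}$$

A bounded random vector in a separable Hilbert space lies almost surely in the closed range of its second-moment operator. So does any conditional expectation of that vector. The function $h_r$ is obtained from $\bar h$ by averaging some coordinates of $\sigma^+$. Therefore $\Pi_ih_r=h_r$.

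For $|S|>r$, let $E_S$ denote averaging over $\xi_S$. It commutes with $M_i$, and $M_iE_S=M_i$ when $i\in S$. By (4), the same holds with $\Pi_i$ in place of $M_i$. Every such $S$ contains some feature, so

$$\Pi_1\cdots\Pi_d\,h=\Pi_1\cdots\Pi_d\prod_{|S|>r}E_S\,h=\Pi_1\cdots\Pi_d\,h_r=h_r .$$

By (4), it now suffices to find $L$ such that $M_1^{k_1}\cdots M_d^{k_d}h$ lies in the closure of $\mathcal A_\beta(h)$ whenever all $k_i\ge L$.

*Building the analogy.* Walk from the root by replacing the symbol of feature 1 with a new symbol $k_1$ times, then that of feature 2 $k_2$ times, and so on. Let $x^*$ be the endpoint. Then

$$M_1^{k_1}\cdots M_d^{k_d}h=E\Big[h(\xi(x^*))\prod_{\text{steps}}K_i\ \Big|\ \xi(\text{root})\Big], \tag{5}$$

where each factor $K_i$ is evaluated on the variables of the two ends of its step.

Consider a step from $(a,u)$ to $(a',u)$ in feature $i$. The array

$$w\mapsto h(\xi(a,w))\,h(\xi(a',w))$$

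has $d-1$ features and is again of Aldous–Hoover form. Its variable on a cell $C$ is the triple $(\xi_C,\xi_{C+a},\xi_{C+a'})$. If $h'$ is its representing function, then $K_i=h'_{r-1}$.

Suppose each factor in (5) is replaced by some $D_{G'}h'$, where the analogy $G'$ may vary with the step. The result is $D_Gh$ for the following analogy $G$. Its witnesses are $x^*$ and, for each step, the points $(a,w)$ and $(a',w)$, where $w$ ranges over the witnesses of $G'$. Here $G'$ is rooted at $u$ and uses free symbols *private* to that step.

These points are distinct. A cell of $(a,w)$ or $(a',w)$ either contains a private symbol or is a cell of one end of the step. Conditioning on the variables along the walk therefore makes the steps independent, which proves the stated identity.

*The case $r=1$.* Here $K_i=h'_0=D_{G'}h'$ exactly, where $G'$ has one witness, all of whose symbols are free. Each step thus contributes two witnesses and $d-1$ private symbols. We check (1) for $\beta<d/2$.

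Given $J$, call a step *full* if $J$ contains both of its witnesses. A step with one witness in $J$ supplies $d-1\ge d/2$ private symbols. A full step supplies $d-1$ private symbols and its new symbol $a'$. Thus

$$\varphi(J)\ge (d/2)\,|J\setminus\{x^*\}|.$$

This proves (1) if $x^*\notin J$. It also proves (1) if all steps in some feature are full, because then $|J|\ge2L$, and we may take $L$ so large that $(d/2-\beta)2L\ge d/2$.

In the remaining case, every feature has a first step that is not full. Assign to full steps before it their new symbols, and to full steps after it their old symbols. The assigned symbols are distinct and free, and none occurs in $x^*$. So $x^*$ supplies $d$ further symbols, and (1) holds.

*The case $r\ge2$.* We have $2\beta<((d-1)-(r-1)+1)/2^{r-1}$. By induction, each $K_i$ is an $L^2$ limit of members of $\mathcal A_{2\beta}(h')$ bounded by 2. Substituting these into (5) and expanding expresses (5) as a limit of combinations of functions $D_Gh$, in which every $G'$ is $2\beta$-sparse.

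If $J$ contains $j$ witnesses from one step, they come from at least $j/2$ witnesses of $G'$. They therefore contain at least $\beta j$ private symbols. The point $x^*$ contains $d\ge\beta$ free symbols, none of them private. So $G$ is $\beta$-sparse. □

For the opposite bound we need some terminology. A finite set of points is an *$r$-cycle* if every cell of size at most $r$ occurs in an even number of its points. An *$r$-circuit* is a minimal nonempty $r$-cycle. Every $r$-cycle is a disjoint union of $r$-circuits.

**Theorem 2** *For $1\le r<d$,*

$$d-\frac d{2^r}\ \le\ \alpha(\mathcal H_r)\ \le\ d-\frac{d-r+1}{2^r}.$$

*The upper bound holds for every structure whose members have at most $r$ features. For $\alpha$ below the lower bound, the concept in Theorem 1(b) can be taken to be a random parity of order $r$.*

**Proof:** Suppose a $\beta$-blind spot exists with $\beta<(d-r+1)/2^r$. Represent its labels and tables together in Aldous–Hoover form, with $Y(x)=h(\xi(x))$.

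The value $T_S(x_S)$ is the same at two points that agree exactly on $S$. Given the variables on subcells of $x_S$, the remaining variables of those two points are independent. So $T_S(x_S)$ is almost surely a function of the variables on subcells of $x_S$. Since $Y$ is correlated with the product of the tables, $h_r\ne0$.

On the other hand, $E[h\,D_Gh]=E\prod_{x\in G}Y(x)=0$ for every $\beta$-sparse $G$. Lemma 3 then gives $E[h_r^2]=E[h\,h_r]=0$, a contradiction. This proves the upper bound.

For the lower bound, let $Y$ be a parity of independent fair tables of order $r$. Then $E\prod_{x\in G}Y(x)=0$ unless $G$ is an $r$-cycle. If it is one, it contains a circuit through the root, say with $m$ points and $v$ symbols. The witnesses in this circuit form a set $J$ with $|J|=m-1$ and $\varphi(J)=v-d$. Hence $Y$ is a $\beta$-blind spot for every $\beta>\beta_0$, provided that

$$v-d\le\beta_0(m-1)\quad\text{for all $r$-circuits}. \tag{6}$$

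In a $k$-cycle with $k\ge1$, the points containing a given symbol form a $(k-1)$-cycle. A nonempty cycle contains two points, and they differ in some feature. By induction, a nonempty $k$-cycle has at least $2^{k+1}$ points. Every symbol of an $r$-circuit therefore occurs at least $2^r$ times. So $v\le dm/2^r$, and (6) holds with $\beta_0=d/2^r$. □

In particular $\alpha(\mathcal H)<d$ for every structure, so a vanishing fraction of the grid always suffices. For $r=1$ the two bounds agree.

### 4.3 PAIRWISE NETWORKS

For $r=2$, Theorem 2 leaves a gap of $1/4$. Counting occurrences of symbols cannot close it, because some circuits contain every symbol exactly four times. The next lemma shows that a large circuit must nevertheless fall short of $dm/4$ symbols by about $m/4$.

**Lemma 4** *A 2-circuit with $d\ge3$ features, $m$ points and $v$ symbols satisfies*

$$v\le\frac{(d-1)m}4+2 .$$

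For $d=3$ this is the familiar bound $v\le m/2+2$ for a closed surface with $m$ triangles. It is sharp for every $d$. Take a 1-circuit on $d-1$ features in which each symbol occurs twice, and form its product with a two-symbol feature.

**Proof:** We use induction on $d$. Call the symbols of feature $d$ *rows* and all other symbols *columns*. We identify a row with the set of points that contain it. For a point $x$, let $a(x)$ be the indicator vector, over $\mathbb F_2$, of its $d-1$ columns.

The vectors $a(x)$ in a row sum to zero. Split each row into minimal zero-sum subsets, and give each subset its own symbol. The result is still a 2-circuit, and $v$ does not decrease. So we may assume that every row is a minimal zero-sum set.

*Initial decomposition.* Pair off points with equal vectors $a(x)$ for as long as possible. Call each such pair a *twin*, and call the remaining points *single*. The single points have distinct projections to the first $d-1$ features, and these projections form a 2-cycle.

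Partition this cycle into circuits, and call the corresponding sets of points *blocks*. If $d=3$ there are no blocks, since a 2-cycle on two features is empty. Otherwise, by induction, the number $u(K)$ of columns in a block $K$ is at most $(d-2)|K|/4+2$.

We will repeatedly merge blocks and twins into larger blocks, and declare some rows, with their points, *settled*. The current blocks and the unmerged twins are called *parts*. Let $o(K)$ and $w(K)$ be the numbers of settled rows and settled points in a block $K$. We maintain three properties:

1. Each settled row lies inside one block.
2. The unsettled points of each block are single, and their vectors $a(x)$ sum to zero.
3. Each block satisfies
$$u(K)+o(K)\le\frac{(d-2)|K|+w(K)}4+2 .$$

These hold at the start, when nothing is settled.

Once all rows are settled, every part is a block and a union of rows. It is also a union of initial blocks and twins, so it contains each pair of columns an even number of times. It is therefore a 2-cycle. By minimality there is just one block, and property 3 is the lemma.

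*One merging step.* For an unsettled row $s$, define a vector with one component for each part:

$$z_s=\Big(\sum_{x\in s\cap K}a(x)\Big)_{\text{parts }K}.$$

By property 2, the vectors $z_s$ sum to zero. Choose a minimal nonempty set $\Sigma$ of unsettled rows whose vectors sum to zero. These vectors have rank $|\Sigma|-1$.

Call a part *touched* if it meets a row of $\Sigma$. Suppose $p$ blocks and $t$ twins are touched, and that together they contain $U$ columns. We record three facts.

First, both points of a touched twin lie in rows of $\Sigma$.

Second, a touched block has at least four points in rows of $\Sigma$. The vectors of these points are distinct and sum to zero. Their number is even, since each contains exactly one symbol of feature 1, and it cannot be two.

Third, the touched parts are connected through shared columns. Otherwise they would split into two families with no column in common. Each row of $\Sigma$, being a minimal zero-sum set, would lie within one family. The rows of either family would then contradict the minimality of $\Sigma$.

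We claim that

$$U+|\Sigma|-2\le\sum_{\text{touched blocks}}(u(K)-1)+\frac{(d-1)t}2. \tag{7}$$

Granting this, merge all touched parts into one block and settle the rows of $\Sigma$. Properties 1 and 2 are preserved. By (7) and property 3, the number of columns and settled rows in the new block is at most

$$\sum_{\text{touched blocks}}\frac{(d-2)|K|+w(K)}4+p+\frac{(d-1)t}2+2 .$$

The new block contains the touched blocks and $2t$ further points, and at least $4p+2t$ of its points are newly settled. So it satisfies property 3. It remains to prove (7).

*A rank count.* Work over $\mathbb F_4$, where the rank of the $z_s$ is unchanged. Choose nonzero $\lambda_1,\dots,\lambda_{d-1}$ with sum zero, which is possible because $d-1\ge2$. Define $\lambda\in\mathbb F_4^U$ by giving each column of feature $i$ the value $\lambda_i$. Then $\lambda\cdot a(x)=0$ for every point $x$ of a touched part.

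For a touched block $K$, let $Z_K$ be the space of vectors supported on its columns and orthogonal to $\lambda$. It has dimension $u(K)-1$. For a touched twin $K$, let $Z_K$ be the line spanned by its vector $a(x)$.

The summation map $\bigoplus_K Z_K\to\mathbb F_4^U$ has each $z_s$, $s\in\Sigma$, in its kernel. Its image therefore has dimension at most

$$\sum_{\text{touched blocks}}(u(K)-1)+t-|\Sigma|+1 .$$

Let $R$ be the annihilator of the image, so that the image has dimension $U-\dim R$. Then (7) follows once we show

$$\dim R\le1+\frac{(d-3)t}2. \tag{8}$$

*Bounding $R$.* A vector $y$ lies in $R$ exactly when it is a multiple of $\lambda$ on the columns of each touched block, and satisfies $y\cdot a(x)=0$ for each touched twin.

Partition the columns into the finest *groups* for which the columns of each touched block lie in one group. Since $\lambda$ has no zero entry, the first condition says that $y$ is a multiple of $\lambda$ on each group. We thus have one unknown scalar per group and one linear equation per twin. Setting all unknowns equal solves every equation.

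Each equation belongs to a linear dependency among the equations. Indeed, take a row $s\in\Sigma$ containing a point of the twin. The identity $\sum_{x\in s}y\cdot a(x)=0$ holds for all $y$. Terms from points in blocks vanish identically, and the other terms are the equations of distinct twins.

While equations remain, choose a minimal dependent set of them, say of size $t'$. Let $g$ be the number of groups met by the corresponding twins. These twins have $(d-1)t'$ column occurrences in all, counting $d-1$ for each twin.

Each of the $g$ groups contains at least two of these occurrences. Otherwise its unknown would have a nonzero coefficient in exactly one of the chosen equations, which is impossible in a minimal dependent set. Thus $g\le(d-1)t'/2$.

The chosen equations have rank $t'-1$. Their solutions in these $g$ unknowns form a space of dimension $g-t'+1$, which contains the constant solutions. Fuse the $g$ groups by setting their unknowns equal. This lowers the dimension of the solution space of the whole system by at most

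$$g-t'\le\frac{(d-3)t'}2 .$$

The chosen equations become trivial, and we discard them. Every remaining equation still belongs to a dependency among the remaining equations, so the procedure can continue.

At the end, the columns of each touched part lie in one group. By connectivity there is only one group, and the solution space has dimension 1. Adding up the decreases proves (8). □

**Theorem 3** *For every $d\ge3$,*

$$\alpha(\mathcal H_2)=\frac{3d+1}4 .$$

*For smaller $\alpha$, the concept in Theorem 1(b) can be taken to be a random parity of pairwise tables.*

**Proof:** Theorem 2 gives the upper bound. By Lemma 4, every 2-circuit satisfies

$$v-d\le\frac{(d-1)m}4-(d-2)\le\frac{d-1}4\,(m-1).$$

So (6) holds with $\beta_0=(d-1)/4$, and $\alpha(\mathcal H_2)\ge d-(d-1)/4$. □

For example, take five features, as in the sparse experiments of Rachlin et al. Matching all networks of order 1 requires exponent $5/2$. Matching all pairwise networks requires exponent $4$, although their tables contain only $O(N^2)$ entries.

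A noiseless parity can be learned by Gaussian elimination, so the restriction on learners in Theorem 1(b) cannot simply be dropped. The lower bound also holds when each stored label is flipped independently with a fixed probability, since this only multiplies each correlation in its proof by a constant.

## 5 CONCLUSION

On large symbolic domains of bounded density, memory-based reasoning can match any bounded-precision network whose tables each omit some feature. It does so from a vanishing fraction of the possible examples, reading a constant number of labels per query. For each structure, the number of cases this takes has the same exponent as for polynomials of degree $N^\delta$ with $\delta$ sufficiently small.

That number is governed mainly by how many features there are, and much less by the size of the tables. The exponent is $d/2$ for tables on single features, $(3d+1)/4$ for tables on all pairs, and within $1/4$ of $d(1-2^{-r})$ for order $r$. We have not determined the exact value for $r\ge3$. Explicit convergence rates above the threshold, and distributions of unbounded density, also remain to be treated.
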